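# Distance-Based Influence in Undirected Networks: One Seed Sequence for All Budgets, up to Stretch

Claude

*Autonomous unpublished manuscript*

## Abstract

The distance-based influence of a seed set is the sum, over nodes, of a decay function applied to their distance from the seeds. Algorithms for maximizing it return a sequence of seeds, each prefix of which achieves about $1-1/e$ of the optimum for its size. We ask whether a single sequence can be optimal for all sizes when it is allowed *stretch*, that is, when its distances are divided by a constant before the decay is applied.

We answer this for connected undirected networks and every bounded, non-increasing, left-continuous decay function. With fixed edge lengths, we construct a sequence whose every prefix, with stretch 16, is at least as good as the optimum. A $1-\epsilon$ fraction is attained in near-linear time, for polynomially bounded length ratios. With independent random lengths of non-decreasing hazard rate, such as exponential lengths, a polynomial-time sequence attains $1-\epsilon$ with stretch $O(\epsilon^{-1}\log^2(1/\epsilon))$. This is optimal for that class up to the logarithms: on some trees, every sequence needs stretch $\Omega(1/\epsilon)$.

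## 1. Introduction

The value of reaching a node in a network usually depends on how soon it is reached. Cohen, Delling, Pajor, and Werneck [7] model this with a non-increasing *decay function* $\alpha$. The influence of a seed set $S$ is
$$\mathrm{Inf}(S)=\sum_v \mathsf E\,\alpha(d_{vS}),$$
where $d_{vS}$ is the shortest-path distance between $v$ and $S$. Edge lengths may be random, as in continuous-time diffusion [10].

Their algorithms return a *sequence* of nodes, so that the budget can be chosen afterwards. Each prefix has influence at least $1-1/e-\epsilon$ times the optimum for its size. Two obstacles keep this ratio away from 1. Improving on $1-1/e$ is NP-hard even for one budget [9], and optimal sets of different sizes need not be nested. For general monotone submodular functions, Bienkowski et al. [3] obtain a sequence with ratio $0.728$ given access to optimal sets, and they give a coverage function on which no sequence exceeds $4/5$. For undirected independent cascades, the greedy sequence improves on $1-1/e$ by a small constant [14].

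The appendices of [7] also consider a softened benchmark, in which distances are perturbed by a factor $1+\epsilon$. It is used there to reduce running time. We ask whether this kind of slack can instead remove both obstacles:

*How much stretch does one sequence need in order to match the optimum at every budget?*

In directed networks stretch does not help, since the hard instances have no finite distance above 1 (see also [12]). We therefore consider undirected networks.

Some special cases with fixed lengths are known from clustering. For a threshold function, the greedy algorithm of Charikar et al. [4] gives a sequence with stretch 3. Linear decay corresponds to the online median problem of Mettu and Plaxton [16], which has constant-factor solutions [15, 16] and fast implementations [8]. For a single budget, a general decay function can be expressed as priority $k$-center with outliers, by splitting each node into clients of different radii. Rounding a linear program that depends on the budget then gives stretch 9 [2], improved to $1+3\sqrt3$ [5]. None of these results gives a sequence for general decay, and none treats random lengths.

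The difficulty is that a general $\alpha$ rewards many distance scales at once. The best early seed may be valuable only at a large scale. At a later budget, the optimum may collect that value as a by-product of seeds chosen for small scales, and the early seed is then wasted.

**Contributions.** Section 2 presents the model and our algorithm, *Chain Greedy*. Like the algorithm of [16], it picks a ball far from the current seeds and descends through smaller balls to the next seed. It scores a ball by the total value of the best descent, as in the paths through radius classes of [2]. We prove a charging lemma for this rule that loses nothing in the objective.

In Section 3 we consider fixed lengths. With stretch 16, every prefix is at least as good as the optimum of the same size. Using the sketches of [6, 7], we obtain a $1-\epsilon$ fraction in near-linear time when length ratios are polynomially bounded.

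In Section 4 we consider independent random lengths from a class that includes all distributions with non-decreasing hazard rate. A node can now be reached reliably by many seeds together while being far from each of them. We bound the number of seeds that this effect wastes, and obtain ratio $1-\epsilon$ for all prefixes with stretch $O(\epsilon^{-1}\log^2(1/\epsilon))$.

Section 5 gives lower bounds that hold regardless of computation. Fixed lengths require stretch 3, and the random lengths of Section 4 require stretch $\Omega(1/\epsilon)$. A constant stretch therefore removes the cost of using one sequence when lengths are fixed, but not when they are random.

## 2. Stretched Influence Model

The network is a connected undirected graph with node set $V$, $n\ge2$ nodes, and $m$ edges. Each edge $e$ has one length $w_e\in(0,\infty)$, used in both directions. Lengths are independent, and a realization of them is an *instance*.

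The function $\alpha:[0,\infty)\to[0,\infty)$ is non-increasing and left-continuous, with $\alpha(0)>0$. For a stretch $c\ge1$, define
$$\mathrm{Inf}_c(S)=\sum_v\mathsf E\,\alpha(d_{vS}/c),\qquad \mathrm{OPT}_s=\max_{|O|=s}\mathrm{Inf}(O).$$
The optimum is not stretched. We write $S_s$ for the first $s$ nodes of a sequence.

Let $\Delta\ge2$ bound the ratio of $\max_{u,v}\mathsf E\,d_{uv}$ to $\min_v\mathsf E\,d_{v,V\setminus\{v\}}$. Arithmetic, evaluating $\alpha$, and sampling a length take unit time. The distance to the empty set is infinite.

A *demand* is a pair $x=(v,a)$ of a node and a deadline $a\in[0,\infty]$. Let $\mu$ be the measure on demands with $\mu(\{v\}\times[r,\infty])=\alpha(r)$ for all $v$ and $r$. Its total mass is $n\alpha(0)$, and
$$\mathrm{Inf}_c(S)=\int \Pr[d_{vS}\le ca]\,d\mu. \tag{1}$$

### 2.1 The Chain Greedy Sequence

The algorithm works with one or more instances. Let $\bar d(v,A)$ be the average of $d_{vA}$ over them. This is a metric on pairs of nodes, it is non-increasing in $A$, and $\bar d(v,A)\le\bar d(v,u)+\bar d(u,A)$.

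**Levels.** Given parameters $\kappa\ge10$ and $\eta\in(0,1]$, put
$$r_0=\frac1{2\kappa}\min_v\bar d(v,V\setminus\{v\}),\qquad r_i=(3/2)^ir_0 .$$
Choose $L$ with $r_L\ge\max_{u,v}\bar d(u,v)$. The *level* of a demand $(v,a)$ is the least $i<L$ with $a<\eta r_i$, or $L$ if there is none. Thus
$$r_i\le 3a/(2\eta)\quad\text{for a demand of level } i\ge1. \tag{2}$$

**Served demands and bonuses.** Each application of the algorithm specifies two ingredients:

- For each node $p$ and level $i$, a set $X_i(p)$ of level-$i$ demands that $p$ *serves*. Every $(v,a)\in X_i(p)$ must satisfy $\bar d(p,v)\le r_i$. We write $X(p)=\bigcup_iX_i(p)$ and $X(O)=\bigcup_{p\in O}X(p)$.
- A *bonus* $b_S(p)\ge0$, which is non-increasing in $S$ and is zero for $p\in S$.

**Selection.** Given the current seed set $S$, a pair $(p,i)$ is *open* if $\bar d(p,S)>\kappa r_i$, and *closed* otherwise. Starting with $S=\emptyset$, we repeat the following until $S=V$.

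1. Assign scores that satisfy
$$W_0(p)\ge\mu(X_0(p))+b_S(p),\qquad W_i(p)\ge\mu(X_i(p))+\max_{q:\ \bar d(p,q)\le2r_i}W_{i-1}(q). \tag{3}$$
2. Select an open pair $(p_i,i)$ of maximum score.
3. For $j=i,\dots,1$, let $p_{j-1}$ maximize $W_{j-1}$ among the nodes within distance $2r_j$ of $p_j$.
4. Add $p_0$ to $S$.

The *chain* of a step consists of the pairs $(p_j,j)$, and its *sets* are the $X_j(p_j)$. Its *slack* is
$$\beta=W_i(p_i)-\sum_{j\le i}\mu(X_j(p_j)).$$
By (3), we have $\beta\ge0$ and
$$W_j(p_j)\le\beta+\sum_{h\le j}\mu(X_h(p_h))\qquad(j\le i). \tag{4}$$
If (3) holds with equality, then $\beta=b_S(p_0)$. We write $p^t_j$ and $\beta_t$ for the chain and slack of step $t$.

**Lemma 2.1.**

(a) *The pairs of a chain are open when it is selected, and $\bar d(p_j,p_0)\le6r_j$. Hence they are closed afterwards.*

(b) *If $X_j(o)$ meets $X_j(p^t_j)$, then $(o,j)$ is closed after step $t$, and $X_j(o)$ meets no set of another chain.*

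*Proof.* If $(p_j,j)$ is open, then $\bar d(p_{j-1},S)>(\kappa-2)r_j\ge\kappa r_{j-1}$. Also, $\bar d(p_j,p_0)\le\sum_{h\le j}2r_h\le6r_j$. This proves (a).

In (b), the common demand gives $\bar d(o,p^t_j)\le2r_j$, so $\bar d(o,p_0^t)\le8r_j$. If $X_j(o)$ met the sets of two steps $t<t'$, then $\bar d(p_j^{t'},p_0^t)\le10r_j$. The pair $(p^{t'}_j,j)$ would be closed at step $t'$, contrary to (a). ∎

A pair $(p,0)$ is open exactly when $p\notin S$, so the algorithm outputs a permutation of $V$. Taking $o=p_j^t$ in (b) shows that the sets of all chains are pairwise disjoint.

### 2.2 Charging the Optimum

Fix $s$ and let $S=S_s$. Let $C$ be the union of the sets $X_i(p)$ over all pairs that are closed for $S$. It contains the sets of the first $s$ chains. Let $\lambda$ be the smallest score selected in the first $s$ steps, and let $B=\sum_{t\le s}\beta_t$.

We treat $\lambda$ as the price of a seed, as in the Lagrangian view of $k$-median [13]. Each chain pays this price first with its slack, and then with its demands from the lowest level up.

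Formally, we define a function $\xi_t$ on demands. If $\beta_t\ge\lambda$, then $\xi_t=0$. Otherwise, let $j$ be the first level with $\beta_t+\sum_{h\le j}\mu(X_h(p_h^t))\ge\lambda$. Let $\xi_t$ equal 1 on the sets of the chain below level $j$, a constant on its level-$j$ set, and 0 elsewhere. The constant is chosen so that $\int\xi_t\,d\mu=\lambda-\beta_t$.

The sum $\xi=\sum_{t\le s}\xi_t$ takes values in $[0,1]$ and vanishes outside $C$. Moreover,
$$\int\xi_t\,d\mu\le\lambda,\qquad s\lambda\le B+\int\xi\,d\mu. \tag{5}$$

**Lemma 2.2.** *Every set $O$ of $s$ nodes satisfies*
$$\sum_{o\in O}b_S(o)+\mu(X(O)\setminus C)\ \le\ B+\int_{C\setminus X(O)}\xi\,d\mu .$$

*Proof.* Define the *load* of a node $o$ as
$$b_S(o)+\mu(X(o)\setminus C)+\int_{X(o)}\xi\,d\mu .$$
We show that every load is at most $\lambda$. Summing over $O$ and applying (5) then proves the lemma.

Level $h$ contributes at most $\mu(X_h(o))$ to the load. Taking $q=o$ repeatedly in (3), and using that bonuses do not increase, the scores of each step $t\le s$ satisfy
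$$b_S(o)+\sum_{h\le i}\mu(X_h(o))\le W_i(o). \tag{6}$$

Suppose first that $\xi$ vanishes on $X(o)$. If $o\in S$, the load is zero. Otherwise, let $i$ be the highest level at which $o$ is still open. Higher levels contribute nothing, so the load is at most the left side of (6). Since $(o,i)$ was open at each of the first $s$ steps, this is at most every selected score, and hence at most $\lambda$.

Suppose now that $\xi$ does not vanish on $X(o)$. Let $j$ be the highest level at which it is positive somewhere on $X_j(o)$, and let $t$ be the step responsible. By Lemma 2.1(b), this step is unique, and $o$ is closed at all levels from $j$ up. Levels above $j$ therefore contribute nothing, and level $j$ contributes at most $\int_{X_j(p^t_j)}\xi_t\,d\mu$.

If $j=0$, then $o=p_0^t$, because a node serves only its own demands at level 0. The bonus is zero, and the load is at most $\lambda$ by (5).

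If $j\ge1$, then $o$ was a candidate for $p^t_{j-1}$. By (6) and (4), the bonus and the levels below $j$ contribute at most
$$W_{j-1}(o)\le W_{j-1}(p_{j-1}^t)\le\beta_t+\sum_{h<j}\mu(X_h(p_h^t)),$$
with the scores of step $t$. The function $\xi_t$ equals 1 on the sets in this sum. Hence the load is at most $\beta_t+\int\xi_t\,d\mu=\lambda$. ∎

## 3. Fixed Edge Lengths

With a single instance, no bonus is needed.

**Theorem 3.1.** *For fixed edge lengths, we can compute a sequence with*
$$\mathrm{Inf}_{16}(S_s)\ge\mathrm{OPT}_s\qquad\text{for all } s .$$
*The algorithm is deterministic and takes $O(n^2\log\Delta)$ time, given the pairwise distances.*

*Proof.* Take $\kappa=10$, $\eta=1$, $L=O(\log\Delta)$, and zero bonuses. Let $X_i(p)$ consist of the level-$i$ demands $(v,a)$ with $d_{pv}\le a$. These lie within distance $r_i$ of $p$, and $\mathrm{Inf}(O)=\mu(X(O))$ by (1).

A level-0 demand in $C$ is located at a seed. By (2), a demand in $C$ of level $i\ge1$ has $d_{vS}\le a+10r_i\le16a$. Thus $\mu(C)\le\mathrm{Inf}_{16}(S)$. Lemma 2.2 gives $\mu(X(O)\setminus C)\le B+\mu(C\setminus X(O))$, and so
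$$\mathrm{Inf}(O)\le\mu(C)+B\le\mathrm{Inf}_{16}(S)+B. \tag{7}$$

We use equality in (3), which makes $B=0$. The scores do not depend on $S$ and are computed once, in $O(n^2L)$ time. Each step then takes $O(nL)$ time. ∎

Since the theorem loses nothing in value, it also applies to minimization. For a non-decreasing left-continuous loss $f$, take $\alpha=\max\{0,M-f\}$ with $M$ large. We obtain one sequence with
$$\sum_vf(d_{vS_s}/16)\le\min_{|O|=s}\sum_vf(d_{vO})\qquad\text{for all } s.$$
For $f(r)=r$ this recovers the factor 16 of Lin et al. [15]. Here $f$ needs no convexity or growth condition, so truncated and other robust losses are included.

The slack permitted in (3) lets us replace exact scores by estimates.

**Theorem 3.2.** *For fixed edge lengths and $\epsilon\in(0,1)$, we can compute in expected time $m\,\epsilon^{-2}\,\mathrm{polylog}(n\Delta/\epsilon)$ a sequence that, with probability at least $1-1/n$, satisfies $\mathrm{Inf}_{16}(S_s)\ge(1-\epsilon)\mathrm{OPT}_s$ for all $s$.*

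The implementation and proof are in Appendix A.

## 4. Randomized Edge Lengths

We call the edge lengths *aging* if
$$\Pr[w_e>jr]\le\Pr[w_e>r]^j\qquad\text{for all } e,\ r>0,\ \text{and integers } j\ge1 .$$
Fixed lengths are aging. So is every distribution with non-decreasing hazard rate, since its cumulative hazard is convex. Examples are exponential lengths with arbitrary rates, uniform lengths, and Weibull lengths of shape at least 1. Different edges may have different distributions.

**Theorem 4.1.** *For every $\epsilon\in(0,1/2)$ there is $c=O(\epsilon^{-1}\log^2(1/\epsilon))$ with the following property. For independent aging lengths, we can compute in time polynomial in $n$, $1/\epsilon$, and $\log\Delta$ a sequence that, with probability at least $1-2^{-n}$, satisfies*
$$\mathrm{Inf}_c(S_s)\ge(1-\epsilon)\,\mathrm{OPT}_s\qquad\text{for all } s.$$

We run Chain Greedy on average distances. The optimum can then reach demands that none of its seeds serves. Outside $C$, we account for this with a bonus. Inside $C$, we must show that it rarely happens to the demands with which the chains pay. Sections 4.1 and 4.2 provide the tools, Section 4.3 specifies the algorithm, and Section 4.4 completes the proof.

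### 4.1 Expected Distances to Sets

Let $\rho(v,A)=\mathsf E\,d_{vA}$. This can be much smaller than $\min_{u\in A}\rho(v,u)$. The next lemma uses the standard device of comparing with several independent instances. For exponential lengths, part (a) follows from the submultiplicativity noted by Aldous [1].

**Lemma 4.2.** *Let $A$ and $U$ be nonempty sets of nodes, let $r\ge 0$, and let $j\ge1$ be an integer.*

(a) *We have $\Pr[d_{vA}>jr]\le\Pr[d_{vA}>r]^j$. Consequently, $\rho(v,A)$ is finite, and for $v\notin A$,*
$$\Pr[d_{vA}\le r]\le \frac r{\rho(v,A)},\qquad\Pr[d_{vA}>2j\rho(v,A)]\le2^{-j}.$$

(b) *If $\rho(u,U)\le r$ for all $u\in A$, then*
$$\rho(v,U)\le2\rho(v,A)+2r,\qquad\Pr[d_{vA}\le r]\le2\Pr[d_{vU}\le6r].$$

*Proof.* Take $j$ independent instances, with distances $d^1,\dots,d^j$. Let $\hat d$ be the distance when each edge has the minimum of its $j$ lengths. By aging, $w_e$ is stochastically at most $j$ times this minimum. The edges are independent, so we can couple the instances such that $d\le j\hat d$.

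Since $\hat d\le\min_hd^h$, the first claim of (a) follows. Writing $z=\Pr[d_{vA}\le r]$, it gives $\rho(v,A)\le r\sum_{h\ge0}(1-z)^h=r/z$ when $r,z>0$. The last claim of (a) follows from the first and Markov's inequality.

For (b), take $j=2$, and let $u$ be a node of $A$ nearest to $v$ in the first instance. Then $d_{vU}\le2(d^1_{vA}+d^2_{uU})$. Given the first instance, $d^2_{uU}$ has mean at most $r$, and so it is at most $2r$ with probability at least $1/2$. Both claims follow. ∎

### 4.2 Separated Nodes Are Rarely Reached

For an ordered set $H$, let $H_{<v}$ be the set of elements that precede $v$. It is essential that the following bound does not grow with the number of levels.

**Lemma 4.3.** *Let $\ell_i=(3/2)^i\ell_0$ with $\ell_0>0$, let $\phi\in(0,1/2]$, and let $O$ be a nonempty set of nodes. For each level $i$, let $H_i$ be an ordered set of nodes such that every $v\in H_i$ satisfies*
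$$\rho(v,o)\ge\ell_i\ \text{ for each } o\in O,\qquad\rho(v,(H_i)_{<v})\ge\ell_i .$$
*Then, for an absolute constant $K$,*
$$\sum_i\sum_{v\in H_i}\Pr[d_{vO}\le\phi\ell_i]\le K\phi\log(1/\phi)\Big(|O|+\sum_i|H_i|\Big).$$

*Proof.* Order $O$ by a farthest-first traversal [11], in which each next node maximizes its $\rho$-distance to the set of its predecessors. The values $D_o=\rho(o,O_{<o})$ are non-increasing, and the first is infinite.

Fix a level and write $\ell=\ell_i$ and $H=H_i$. Put $R=6\phi\ell$ and $\psi=24\phi$. By Lemma 4.2(a),
$$\rho(u,U)\ge\ell/4\quad\Longrightarrow\quad\Pr[d_{uU}\le R]\le\psi. \tag{8}$$

The set $A=\{o:D_o>\phi\ell\}$ is a nonempty prefix of $O$, and $\rho(o,A)\le\phi\ell$ for all $o\in O$. By Lemma 4.2(b),
$$\Pr[d_{vO}\le\phi\ell]\le2\Pr[d_{vA}\le R]. \tag{9}$$

For $v\in H$ and $o\in A$, define
$$A'(v)=\{o\in A:\rho(v,O_{<o})>\ell/4\},\qquad A''(v)=\{o\in A:\rho(o,H_{<v})\le\ell/4\},$$
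$$H(o)=\{v\in H: o\notin A'(v)\cup A''(v)\}.$$
If $d_{vA}\le R$, then one of four events occurs.

1. *The node $v$ is within $R$ of $A'(v)$.* This set is a prefix of $O$. Its last element is at $\rho$-distance at least $\ell$ from $v$, and the set of its other elements is at $\rho$-distance more than $\ell/4$. By (8), the probability is at most $2\psi$.

2. *The node $v$ is within $R$ of $A''(v)$.* If this set is nonempty, Lemma 4.2(b) gives $\ell\le\rho(v,H_{<v})\le2\rho(v,A''(v))+\ell/2$. By (8), the probability is at most $\psi$.

3. *The node $v$ is within $2R$ of $H_{<v}$.* The probability is at most $2R/\ell\le\psi$.

4. *For some $o\in A$ with $v\in H(o)$, the node $v$ is the first element of $H$ within $R$ of $o$.*

In any instance, each $o$ accounts for at most one node in the fourth case. Therefore
$$\sum_{v\in H}\Pr[d_{vA}\le R]\le4\psi|H|+\sum_{o\in A}\Pr[d_{o,H(o)}\le R]. \tag{10}$$

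We bound each term of the last sum in two ways. First, $H(o)$ lies in the prefix $\{v:\rho(o,H_{<v})>\ell/4\}$ of $H$. The argument for the first event, with the roles of $o$ and $v$ exchanged, bounds the term by $2\psi$.

Second, every $v\in H(o)$ has $\rho(v,O_{<o})\le\ell/4$. If $H(o)$ is nonempty, Lemma 4.2(b) gives $D_o\le2\rho(o,H(o))+\ell/2$. When $\ell\le D_o$, it follows that $\rho(o,H(o))\ge D_o/4$, and the term is at most $\psi\ell/D_o$.

Now fix $o$ and sum over the levels at which $o\in A$, that is, those with $\ell_i<D_o/\phi$. The levels with $\ell_i\le D_o$ contribute a geometric series of sum at most $3\psi$. At most $1+\log_{3/2}(1/\phi)$ levels remain, and each contributes at most $2\psi$. Together with (9) and (10), this proves the lemma. ∎

### 4.3 The Algorithm

Let $\eta\in(0,1/4]$. For a demand $x=(v,a)$, write $z_A(x)=\Pr[d_{vA}\le a]$. We sample $N=O(n^3/\eta^2)$ instances. They define $\bar d$ and the empirical frequencies $\bar z_A(x)$. With probability at least $1-2^{-n}$, for all $v$, $x$, and nonempty $A$,
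$$\tfrac12\rho(v,A)\le\bar d(v,A)\le2\rho(v,A),\qquad|\bar z_A(x)-z_A(x)|\le\eta/n. \tag{11}$$

To see this, fix $v\notin A$. By Lemma 4.2(a), the variable $d_{vA}/\rho(v,A)$ has an exponential tail with absolute constants. By Bernstein's inequality, the first bound fails with probability $e^{-\Omega(N)}$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the second fails for some deadline with probability at most $2e^{-2N\eta^2/n^2}$. A union bound over $v$ and $A$ gives (11), which we assume from now on.

We run Chain Greedy with $\kappa=60$ and equality in (3). The set $X_i(p)$ consists of *all* level-$i$ demands $(v,a)$ with $\bar d(p,v)\le r_i$. The bonus is
$$b_S(p)=\Phi(S\cup\{p\})-\Phi(S),\qquad\Phi(S)=\int\min\{\bar z_S,5\eta\}\,d\mu ,$$
with $\bar z_\emptyset=0$.

For each demand, $\bar z_S$ is a monotone submodular function of $S$, and so is its truncation. The bonus thus has the required properties. For each node, $\bar z_S$ is a step function of the deadline with at most $N$ steps, so $\Phi$ can be computed from polynomially many values of $\alpha$. By (11) we can take $L=O(\log\Delta)$, and the running time is polynomial.

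### 4.4 Analysis

*Proof of Theorem 4.1.* Fix $s$, let $S=S_s$, and let $O$ be an optimal set of size $s$. We use the notation of Section 2.2. Define
$$y(x)=\begin{cases}1&x\in C,\\ \min\{1,z_S(x)/\eta\}&x\notin C,\end{cases}\qquad Y=\int y\,d\mu .$$
The demands located at a seed give $Y\ge\alpha(0)$. We compare both $\mathrm{Inf}_c(S)$ and $\mathrm{Inf}(O)$ with $Y$.

**The stretched influence.** Put $j=\lceil\log_2(1/\eta)\rceil$ and $c=\lceil366j/\eta\rceil$.

A level-0 demand in $C$ is located at a seed. A demand in $C$ of level $i\ge1$ has $\bar d(v,S)\le61r_i$. By (11) and (2), it has $\rho(v,S)\le122r_i\le183a/\eta$. Lemma 4.2(a) then gives $\Pr[d_{vS}>ca]\le2^{-j}\le\eta$.

For a demand outside $C$, the same lemma gives $\Pr[d_{vS}\le ca]\ge1-(1-z_S)^c$. This function of $z_S$ is concave and increasing, vanishes at 0, and is at least $1-\eta$ at $\eta$. It is therefore at least $(1-\eta)y$. By (1),
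$$\mathrm{Inf}_c(S)\ge(1-\eta)Y. \tag{12}$$

**The slack and the price.** The slacks telescope, so $B=\Phi(S)$. Since $\min\{\bar z_S,5\eta\}\le5\eta y+\eta/n$, we obtain, using (5) for the second bound,
$$B\le6\eta Y,\qquad s\lambda\le B+\mu(C)\le3Y. \tag{13}$$

**Demands outside $C\cup X(O)$.** Every node serves all demands of level $L$. A demand $x=(v,a)\notin X(O)$ thus has level $i<L$, and by (11),
$$a<\eta r_i,\qquad\rho(v,o)>r_i/2\quad\text{for each } o\in O. \tag{14}$$
Lemma 4.2(a) gives $z_{\{o\}}\le2\eta$, and so $\bar z_{\{o\}}\le3\eta$.

Suppose also that $x\notin C$. If $z_S\ge\eta$, then $z_O\le1=y$. Otherwise $\bar z_S\le2\eta$, so $\bar z_{S\cup\{o\}}\le5\eta$ for each $o\in O$, and the truncation in $\Phi$ has no effect. In this case, (11) and submodularity give
$$z_O\le y+\frac{2\eta}n+\sum_{o\in O}\big(\bar z_{S\cup\{o\}}-\bar z_S\big).$$
The integrand of each bonus is nonnegative everywhere. The demands outside $C\cup X(O)$ therefore contribute at most
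$$Y-\mu(C)+2\eta\alpha(0)+\sum_{o\in O}b_S(o)$$
to $\mathrm{Inf}(O)$.

**The remaining demands.** These contribute at most
$$\mu(X(O)\setminus C)+\mu(X(O)\cap C)+\int_{C\setminus X(O)}z_O\,d\mu .$$
We add the two bounds, apply Lemma 2.2, and use $z_O+\xi\le1+z_O\xi$. This gives
$$\mathrm{Inf}(O)\le(1+2\eta)Y+B+Z,\qquad\text{where } Z=\int_{C\setminus X(O)}z_O\,\xi\,d\mu. \tag{15}$$

**Bounding $Z$.** If $\lambda=0$, then $Z=0$. Otherwise, for each $t\le s$, draw at most one demand from the sub-probability measure $\xi_t\,d\mu/\lambda$, and discard it if it lies in $X(O)$. Then $Z/\lambda$ is the expected sum of $z_O$ over the retained demands.

Fix the outcome of these draws. Let $H_i$ list the nodes of the retained level-$i$ demands, in order of $t$. We apply Lemma 4.3 with $\ell_i=r_i/2$ and $\phi=2\eta$. By (14), its first hypothesis holds, and each retained deadline is below $\phi\ell_i$.

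For the second hypothesis, let $v\in H_i$ come from step $t$. The pair $(p_i^t,i)$ was open, so $\bar d(v,S_{t-1})>59r_i$. By Lemma 2.1(a), each earlier $v'\in H_i$ has $\bar d(v',S_{t-1})\le7r_i$. By (11) and Lemma 4.2(b),
$$29.5\,r_i<\rho(v,S_{t-1})\le2\rho(v,(H_i)_{<v})+28\,r_i .$$
Hence $\rho(v,(H_i)_{<v})\ge\ell_i$. In particular, the nodes of $H_i$ are distinct.

Since $\sum_i|H_i|\le s$, Lemma 4.3 and (13) give $Z=O(\eta\log(1/\eta))\,Y$.

Combining this with (12), (13), and (15) yields
$$\mathrm{Inf}_c(S)\ge\big(1-O(\eta\log(1/\eta))\big)\,\mathrm{OPT}_s .$$
We take $\eta$ to be a small constant multiple of $\epsilon/\log(1/\epsilon)$. Then $c=O(\epsilon^{-1}\log^2(1/\epsilon))$. ∎

## 5. Lower Bounds

The following bounds hold for every sequence, however it is computed.

**Theorem 5.1.**

(a) *For every $c\in[1,3)$, there are a tree with fixed lengths and a decay function such that every sequence has $\mathrm{Inf}_c(S_s)\le\frac{139}{140}\mathrm{OPT}_s$ for some $s$.*

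(b) *For every $c\ge1$, there are a tree whose lengths are fixed or shifted exponential, and a decay function, such that every sequence has $\mathrm{Inf}_c(S_s)\le\big(1-\frac1{650c}\big)\mathrm{OPT}_s$ for some $s$.*

*Proof.* Both trees have a center $h$, joined to nodes $v_1,\dots,v_k$ by edges of length 1. They also have $k$ *pairs* $\{f_j,f_j'\}$, each joined by an edge of length $\tau=1/(2c)$. Each $f_j$ is attached to the rest of the tree by one edge of length at least 1. Thus $n=3k+1$. Let
$$\alpha(r)=\mathbf 1[r\le\tau]+\theta\,\mathbf 1[r\le T],\qquad\theta=10/k,$$
where $T\ge1$ is chosen below.

With or without stretch, the first term of $\alpha$ contributes 2 for each pair that contains a seed, and 1 for each seed outside the pairs. If the first seed lies outside the pairs, then
$$\mathrm{Inf}_c(S_k)\le2k-1+\theta n. \tag{16}$$
Seeding $h$ shows that $\mathrm{OPT}_1\ge10$. In both trees we show that a single seed in a pair has stretched influence at most 4, so that starting in a pair fails at $s=1$. We then compare (16) with the influence of $F=\{f_1,\dots,f_k\}$.

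(a) Attach $f_j$ to $v_j$ by an edge of length 1, and take $T=1$ and $k=20$. A seed in a pair has at most four nodes within distance $c$, so its stretched influence is at most $2+4\theta=4$. We have $\mathrm{Inf}(F)=2k+\theta(n-1)=70$, while the bound (16) is $69.5$.

(b) Attach $f_j$ to $h$ by an edge whose length is 1 plus an exponential variable of mean $60c$. Take $T=3$ and $k=\lceil240c\rceil$, so that $\theta\le1/24$ and $\theta n\le31$.

A random edge has length at most $3c$ with probability at most $1/20$. A seed in a pair therefore has stretched influence at most $2+2\theta+\theta n/20<4$.

With probability at least $1-e^{-4}$, some random edge has length at most 2, and then every node is within distance 3 of $F$. Hence
$$\mathrm{Inf}(F)\ge2k+\theta n-e^{-4}\theta(k+1)\ge2k+\theta n-0.2 .$$
By (16), the relative loss at $s=k$ is at least $0.8/(2k+31)\ge1/(650c)$. ∎

Shifted exponential lengths have non-decreasing hazard rate. The stretch in Theorem 4.1 must therefore be at least $1/(650\epsilon)$.

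Some assumption on the distributions is also needed. If lengths may be infinite, the model includes reachability in undirected independent cascades. That objective is unaffected by stretch, and maximizing it is APX-hard [17].

## 6. Conclusion

In undirected networks, stretch can replace the $1-1/e$ loss of greedy seed sequences for general decay functions. With fixed lengths, the least stretch at which one sequence always matches all the optima lies between 3 and 16. With independent aging lengths, the stretch needed for ratio $1-\epsilon$ is $1/\epsilon$ up to a factor $O(\log^2(1/\epsilon))$. We leave open the exact constant, the logarithmic gap, and a near-linear implementation for random lengths.

## Appendix A. Near-Linear Implementation

We prove Theorem 3.2, using the parameters and served sets of Theorem 3.1. One shortest-path computation bounds the diameter within a factor of 2 and gives a suitable $L=O(\log\Delta)$. Put
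$$\delta=\frac{\epsilon}{10(L+1)},\qquad\sigma=\frac{\delta\alpha(0)}n .$$
The notation $\tilde O$ hides factors polylogarithmic in $n\Delta/\epsilon$.

**Estimating masses.** We use the following guarantee of all-distances sketches ([6]; [7, Section 4 and Appendix B]). With parameter $k$, the sketches are built in expected time $\tilde O(km)$. Given a node $p$ and a non-increasing function $g\ge0$, they estimate $\sum_vg(d_{pv})$ in expected time $\tilde O(k)$. For $k=O(\delta^{-2}\log M)$, the relative error exceeds $\delta/3$ with probability at most $1/M$.

Let $g_i(r)$ be the mass of the level-$i$ demands of one node that have deadline at least $r$. This function is non-increasing, it is computed from two values of $\alpha$, and $\mu(X_i(p))=\sum_vg_i(d_{pv})$.

We take $M=n^2(L+1)$, divide the estimates by $1-\delta/3$, and cap them at $n\alpha(0)$. With probability at least $1-1/n$, the resulting values satisfy
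$$\mu(X_i(p))\le\hat\mu_i(p)\le(1+\delta)\mu(X_i(p))\qquad\text{for all } p \text{ and } i.$$

**Computing scores.** We evaluate the right sides of (3) with $\hat\mu$, and round each score up to the grid $\{\sigma(1+\delta)^j:j\ge0\}$. These scores satisfy (3), and they take $J=\tilde O(1/\epsilon)$ values.

For each level and each value, we run one multi-source Dijkstra search from the nodes with that score. These searches give the maxima in (3), together with maximizers. Following the maximizers gives the seed at the end of each pair's chain. The total time is $\tilde O(LJm)$.

**Accuracy.** Let $M_t$ be the total mass of the sets of chain $t$. By induction on the level, its score is at most
$$(1+\delta)^{2L+2}(M_t+\sigma)\le(1+\epsilon/4)(M_t+\sigma).$$
Thus $\beta_t\le\epsilon M_t/4+2\sigma$. The sets of the chains are disjoint subsets of $C$, and both $\mu(C)$ and $\alpha(0)$ are at most $\mathrm{Inf}_{16}(S)$. Hence
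$$B\le\epsilon\mu(C)/4+2\delta\alpha(0)\le\epsilon\,\mathrm{Inf}_{16}(S).$$
By (7), $\mathrm{OPT}_s\le(1+\epsilon)\mathrm{Inf}_{16}(S_s)$ for all $s$.

**Selecting seeds.** We scan the pairs by decreasing score, breaking ties in uniformly random order, and select each pair that is open when scanned. Scanned pairs stay closed, so each selection has maximum score among the open pairs. To test whether a pair is open, we maintain all distances $d_{vS}$ by a pruned Dijkstra search from each new seed. This search scans the edges of $v$ only when $d_{vS}$ decreases.

We bound the number of decreases by the random-order idea of [7, Section 2.2]. Fix a node $v$ and a score. Let $Q$ be the set of open pairs with this score whose seed is strictly closer to $v$ than $S$ is. This set only shrinks, and while the score is being processed, $d_{vS}$ decreases only when the selected pair lies in $Q$.

Conditioned on that event, the selected pair is uniform in $Q$. With probability at least $1/2$ its seed is among the closer half, and then $|Q|$ at least halves. The expected number of decreases is therefore $O(\log(nL))$ per node and score.

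Selection takes expected time $\tilde O(Jm)$, and the total expected time is $\tilde O(m\epsilon^{-2})$. ∎
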